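\documentclass{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tabularx}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\def\calG{\mathcal{G}}
\def\calH{\mathcal{H}}
\def\calN{\mathcal{N}}
\def\calW{\mathcal{W}}
\def\ptime{\mathsf{P}}
\def\np{\mathsf{NP}}
\def\nl{\mathsf{NL}}
\def\nc{\mathsf{NC}}
\def\Ex{\mathbb{E}}
\newcommand{\done}{\hfill$\Box$}

\newcommand{\problem}[3]{
\begin{center}
{\small
\begin{tabularx}{0.98\columnwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{#1}} \\
\midrule
{\bf Instance:} & #2 \\
{\bf Task:} & #3 \\
\bottomrule
\end{tabularx}
}
\end{center}
}

\title{Computing Ranked Pairs in Parallel\\ When Ties May Be Broken Freely}
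\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The ranked pairs method is $\ptime$-complete and is therefore regarded as unsuitable for parallel computation. We show that it parallelizes well if there are few distinct majority margins and the algorithm may choose the tie-breaking order. For $m$ candidates, $n$ voters and $\sigma$ distinct positive margins, we compute a ranked pairs ranking deterministically in parallel time $(\sigma+1)\log^{O(1)}(m+n)$ with polynomial work. The problem is thus in $\nc$ for polylogarithmically many voters. It is in $\nc$ for any number of voters once the margins are rounded by a factor of at most $1+\varepsilon$, for fixed $\varepsilon>0$. In contrast, sampling the winner under uniformly random tie-breaking is $\ptime$-hard for four voters and a single positive margin. Our main technical result is a deterministic $\nc$ algorithm that extends a given acyclic vertex set of an arbitrary digraph to a maximal one. In particular, inclusion-minimal directed feedback vertex sets can be found in $\nc$.
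\end{abstract}

\section{Introduction}

The ranked pairs method of \citet{tideman} aggregates preferences by going through the pairwise majorities from the largest margin to the smallest and keeping each one that is consistent with those kept before. Its outcome comes with a justification: if a majority is overruled, then the ranking contains a chain of majorities, each at least as large, that points the other way.

For elections with very many candidates, one would like to spread this computation over many processors. \citet{csar} proved that winner determination is $\ptime$-complete for ranked pairs, whereas it is $\nl$-complete for the Schulze method, and they went on to parallelize the latter. Their hardness proof\footnote{We refer to the corrected proof in the 2025 version, which is due to Fitzsimmons, Hassan and Hemaspaandra.} encodes the steps of a computation in a long sequence of different margins. Large preference data sets, however, have far more pairs than margins. The largest one used by Csar et al.\ has about 160 million edges and 15,553 voters, so an average margin is shared by more than 10,000 edges. In such an election, much of the order in which pairs are inspected comes from tie-breaking. Tideman's original definition admits the outcome of every way of breaking ties. This raises the question whether all pairs with the same margin can be dealt with at once.

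We show that they can. The parallel time needed to find a ranked pairs ranking is at most the number of distinct margins times a polylogarithmic factor. Consequently, ranked pairs has a deterministic parallel approximation scheme on all elections. The ties have to be broken with care, though: we prove that breaking them at random leaves the method $\ptime$-hard, even if all majorities have the same margin.

Handling one margin means adding a maximal set of new edges to a given acyclic graph without closing a cycle. This task contains the maximal independent set problem, and it has exponentially many constraints of unbounded size. Most of the paper is devoted to solving it in $\nc$. Our results concern parallel complexity. The exponents are large, and we make no claim of practical efficiency.

\smallskip
\noindent
{\bf Structure and main results.}
Section~\ref{sect:prelim} fixes the terminology, and Section~\ref{sect:conclusion} discusses what remains open. In between, we prove the following.
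\\[1.1ex]
$\bullet$ In Section~\ref{sect:complexity}, we show that some ranked pairs ranking can be found in $\nc$ if there are polylogarithmically many distinct margins. For arbitrary margins and fixed $\varepsilon>0$, we find in $\nc$ a ranking whose justifying chains fall short by a factor of at most $1+\varepsilon$. We also show that polynomially small $\varepsilon$ and uniformly random tie-breaking both lead to $\ptime$-hardness.
\\[1.1ex]
$\bullet$ In Section~\ref{sect:algorithm}, we give the deterministic $\nc$ algorithm for maximal acyclic sets in digraphs on which the two positive results rest.

\smallskip
\noindent
{\bf Related work.}
\citet{zavist} characterised the possible outcomes of ranked pairs by the chains mentioned above. Deciding whether a \emph{given} candidate wins under some tie-breaking is $\np$-complete \citep{brill}, even with a constant number of voters \citep{bachmeier}. Fast sequential algorithms for the Schulze method are due to \citet{sornat} and \citet{arora}. \citet{fitzsimmons} prove $\ptime$-hardness for several committee rules.

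\citet{greenlaw} showed that the greedy acyclic subgraph for a given edge order is $\ptime$-complete. If no edges are prescribed, a maximal acyclic subgraph is obtained by deleting the back edges of a depth-first search, which can be done in randomised $\nc$ \citep{aggarwal}. This handles the largest margin only, since afterwards the edges already kept must be respected. For the general extension problem, the best published bound we know of is the randomised algorithm of \citet{kuw} for arbitrary independence systems, which takes $O(\sqrt N)$ rounds on $N$ elements. \citet{chenhe} study the undirected analogue and give $\nc$ algorithms for special graph classes. The algorithms of \citet{harris} for independent sets in hypergraphs require an explicit list of the forbidden sets. Finally, the greedy independent set of a graph becomes easy to parallelize when the order is random \citep{blelloch}. Our hardness result shows that greedy acyclic subgraphs behave differently. We credit the techniques that we borrow where they are used.

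\section{Preliminaries}
\label{sect:prelim}

For a digraph $\calG=(V,E)$ and $X\subseteq V$, we write $\calG[X]$ for the induced subgraph. The set $X$ is \emph{acyclic} if $\calG[X]$ has no directed cycle, where loops count as cycles. The complements of acyclic sets are the \emph{feedback vertex sets}. The words maximal and minimal always refer to inclusion. A \emph{closed walk} of length $a\ge1$ is a sequence $(v_1,\dots,v_a)$ of vertices, not necessarily distinct, with edges $(v_1,v_2),\dots,(v_a,v_1)$.

\subsection{Voting}

An election has a set $A$ of $m$ candidates and $n$ voters, each with a weak order on $A$. The \emph{margin} $\mu(a,b)$ is the number of voters who prefer $a$ to $b$ minus the number who prefer $b$ to $a$. The pairs with positive margin are the edges of the \emph{weighted tournament graph} $\calW=(A,E,\mu)$. We denote the number of distinct positive margins by $\sigma$. Clearly $\sigma\le n$.

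The \emph{ranked pairs method} lists all pairs $(a,b)$ with $a\ne b$ and $\mu(a,b)\ge0$ by non-increasing margin. It \emph{locks} each pair in turn unless the pair would close a cycle with those already locked. The outcome is the unique ranking (linear order) that agrees with all locked pairs, and its top candidate is the winner. A \emph{tie-breaking order} is a ranking $T$ of the candidates. It sorts pairs of equal margin lexicographically, by the position in $T$ of the first candidate and then of the second. By \emph{random tie-breaking} we mean either of two models: $T$ is uniformly random, or the pairs of each margin are put in uniformly random order.

For $\alpha\ge1$, a ranking $\succ$ is an \emph{$\alpha$-stack} if, whenever $a\succ b$ and $\mu(b,a)>0$, there is a chain $a=x_0\succ x_1\succ\dots\succ x_r=b$ with
\[
\mu(x_{i-1},x_i)\ \ge\ \mu(b,a)/\alpha\qquad\text{for all } i .
\]
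A $1$-stack is called a \emph{stack}. The stacks are exactly the possible outcomes of ranked pairs \citep{zavist}. We need the following form of one direction.

\begin{lemma}
\label{lem:stack}
If $\succ$ is a stack, then ranked pairs with tie-breaking order $\succ$ locks exactly the listed pairs that agree with $\succ$, and hence returns $\succ$.
\end{lemma}

\noindent
To see this, use induction along the list. A pair that agrees with $\succ$ closes no cycle. Consider a listed pair $(b,a)$ with $a\succ b$, and take its chain, or the single pair $(a,b)$ if the margin is $0$. Each pair of the chain has margin at least $\mu(b,a)$ and a first candidate ranked above $b$. So the whole chain has been locked earlier, and $(b,a)$ is rejected. \done

\begin{example}
{\em
Let $(a,b)$ and $(c,d)$ have margin $4$, let $(b,c)$ and $(d,a)$ have margin $2$, and let the remaining pairs be tied. Once the two heavy edges are locked, exactly one of the light edges can be added. The stacks are $a\succ b\succ c\succ d$ and $c\succ d\succ a\succ b$. Note that the light edges are disjoint and conflict only through the edges locked before them.
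\hfill $\diamond$
}
\end{example}

\subsection{Parallel Computation}

We use the PRAM model, where \emph{work} is the total number of operations. A search problem is in $\nc$ if a deterministic algorithm finds a solution in polylogarithmic time with polynomial work. This is the case for sorting, reachability, distances in digraphs, topological sorting, and exact sums and products of rational matrices. A $\ptime$-hard problem is not in $\nc$ unless $\ptime=\nc$.

Let $q$ be a power of $1/2$ and $W$ a finite set. A \emph{$q$-sampler} for $W$ is a list of subsets of $W$ such that a uniformly chosen member contains each element with probability $q$ and each two distinct elements with probability $q^2$. Affine maps over a field of characteristic two give a $q$-sampler of length polynomial in $|W|$ and $1/q$, all of whose members can be tried in parallel \citep[cf.][]{luby}.

\section{Computational Complexity}
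\label{sect:complexity}

We consider the following two search problems.

\problem{Ranked Pairs with Free Tie-Breaking}{an election, or its weighted tournament graph}{Find a tie-breaking order and the ranking that ranked pairs returns for it.}

\problem{Maximal Acyclic Extension}{a digraph $\calG=(V,E)$ and an acyclic set $S_0\subseteq V$}{Find a maximal acyclic set $S$ with $S_0\subseteq S\subseteq V$.}

\noindent
Our results on them are these.

\begin{theorem}
\label{thm:exact}
\textsc{Ranked Pairs with Free Tie-Breaking} can be solved deterministically in time $(\sigma+1)\log^{O(1)}(m+n)$ with work polynomial in $m+n$. In particular, it is in $\nc$ for elections with $\log^{O(1)}m$ voters.
\end{theorem}

\begin{theorem}
\label{thm:approx}
For every election and $0<\varepsilon\le1$, a $(1+\varepsilon)$-stack can be found deterministically in time $\varepsilon^{-1}\log^{O(1)}(m+n)$ with work polynomial in $m+n$. It is a ranked pairs outcome for margins that have been rounded down by a factor of at most $1+\varepsilon$.
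\end{theorem}

\begin{theorem}
\label{thm:random}
For every problem in $\ptime$, a logspace algorithm maps each instance to an election and a set $A'$ of candidates with the following properties. There are four voters, all with linear orders, and every positive margin equals $2$. In both models of random tie-breaking, the ranked pairs winner lies in $A'$ with probability at least $0.9$ for yes-instances and at most $0.1$ for no-instances.
\end{theorem}

\begin{theorem}
\label{thm:graph}
\textsc{Maximal Acyclic Extension} is in $\nc$. In particular, a minimal feedback vertex set of a digraph can be found in $\nc$.
\end{theorem}

By Theorem~\ref{thm:random}, sampling the winner within total variation distance $1/5$, in polylogarithmic time and with polynomial work, would give bounded-error algorithms with such resources for all of $\ptime$. Theorem~\ref{thm:graph} is proved in Section~\ref{sect:algorithm}. Here we prove the other three.

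\medskip
\noindent
The {\bf exact algorithm} of Theorem~\ref{thm:exact} divides $E$ into classes $E_1,\dots,E_\sigma$ of equal margin, largest first. Starting from $D_0=\emptyset$, it computes a maximal cycle-free edge set $D_i$ with $D_{i-1}\subseteq D_i\subseteq D_{i-1}\cup E_i$. To do so, subdivide each edge of $D_{i-1}\cup E_i$ by a new vertex. Then apply Theorem~\ref{thm:graph}, with $S_0$ consisting of $A$ and the vertices on the edges of $D_{i-1}$. This graph has at most $m^2$ vertices.

Let $\succ$ be a topological order of $(A,D_\sigma)$. If $(b,a)\in E_i$ and $a\succ b$, then $(b,a)\notin D_i$. By maximality, $D_i$ contains a path from $a$ to $b$. This path descends in $\succ$, and its margins are at least $\mu(b,a)$. Hence $\succ$ is a stack, and by Lemma~\ref{lem:stack} it serves both as the tie-breaking order and as the ranking. \done

\medskip
\noindent
The {\bf approximation scheme} of Theorem~\ref{thm:approx} keeps the leading $\lceil\log_2(1/\varepsilon)\rceil+1$ binary digits of each positive margin and sets the others to zero. The rounded margins $\mu'$ satisfy $\mu/(1+\varepsilon)\le\mu'\le\mu$ and take at most $4\varepsilon^{-1}(1+\log_2n)$ values. The exact algorithm yields a stack for $\mu'$, and this is a $(1+\varepsilon)$-stack for $\mu$. \done

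\medskip
\noindent
Our {\bf hardness proofs} start, like that of \citet{csar}, from the Edge Maximal Acyclic Subgraph problem (EMAS). An instance is a loopless digraph with ordered edges and a designated edge $f$. The edges are inspected in order, and each is accepted unless it closes a cycle with accepted edges. Deciding whether $f$ is accepted is $\ptime$-complete \citep{greenlaw}, and so is the complement. A small variation of the proof in \citet{csar} shows that the dependence on $\sigma$ and $1/\varepsilon$ above cannot be made polylogarithmic unless $\ptime=\nc$.

\begin{proposition}
For every fixed $\gamma>0$, finding a $(1+m^{-\gamma})$-stack is $\ptime$-hard, even if $\sigma\le m^\gamma$.
\end{proposition}

\noindent
Subdivide every edge of an EMAS instance and move all first halves to the front of the order. A second half is then accepted if and only if the original edge is, and there are no opposite edges. Give the $M$ edges the margins $2M,2M-2,\dots,2$ in their order, and add isolated candidates until $m^\gamma>M$. These margins are realised by polynomially many voters \citep{mcgarvey}. Different positive margins have ratio more than $1+1/M$, so every $(1+m^{-\gamma})$-stack is a stack. By Lemma~\ref{lem:stack}, the edges that agree with it are exactly the accepted ones. \done

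\medskip
\noindent
For {\bf random tie-breaking} (Theorem~\ref{thm:random}), we replace each edge by a network that becomes passable at a predictable moment. We use the amplifier of \citet{valiant}.

Take an EMAS instance with $f=(u,v)$ and discard the edges after $f$. Add a vertex $c$, put $(c,v)$ first, and replace $f$ by $(u,c)$. Call the resulting edges $e_1,\dots,e_M$. Then $e_M=(u,c)$ is accepted if and only if $f$ was.

\emph{Construction.} A network of depth $0$ is a single \emph{wire} from one terminal to another. A network of depth $D+1$ consists of two parallel branches, each made of two networks of depth $D$ in series. If the wires are present independently with probability $x$, then the terminals of a network of depth $D$ are connected with probability $g^D(x)$, the $D$-th iterate of $g(x)=2x^2-x^4$. Let $\varphi=(\sqrt5-1)/2$. The function $g$ is increasing on $[0,1]$, with $g(x)<x$ on $(0,\varphi)$ and $g(x)>x$ on $(\varphi,1)$. Moreover, $g'(\varphi)>1$ and $g'(0)=g'(1)=0$. Hence some $D=O(\log M)$ satisfies
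\begin{equation}
\label{eq:amplify}
g^D\big(\varphi^{1+1/(6M)}\big)\le\frac1{100M},
\qquad
g^D\big(\varphi^{1-1/(6M)}\big)\ge1-\frac1{100M}.
\end{equation}

Replace each $e_i$ by its own network $\calN_i$ of depth $D$, directed from the tail of $e_i$ to its head. We call all vertices present at this point \emph{junctions}. Put $\Lambda=100M4^D$ and $a_i=2\Lambda(M+i)+1$ for $0\le i\le M$. Replace each wire of $\calN_i$ by a path with $a_i$ inner vertices. The first edge of such a path is called \emph{leading}. Let $A'$ consist of $c$ and all non-terminal vertices of $\calN_M$. A \emph{target} is a vertex constructed so far that is neither in $A'$ nor the head of a leading edge. Let $Z$ be the number of targets and $a'=10Z(a_M+\Lambda)$. Finally, join $c$ to each target by a new \emph{late path} with $a'$ or $a'+1$ inner vertices.

\emph{Voters.} Colour the edges of each wire and each late path alternately red and blue, starting with red. Every wire ends in blue. Choose the length of a late path so that it ends in blue if its target is a junction, and otherwise in the colour of the wire edge that enters the target. At each vertex, the incoming edges now have one colour and the outgoing edges have the other. Also, every edge has a tail of out-degree one or a head of in-degree one. So each colour class is a vertex-disjoint union of in-stars and out-stars, if we count isolated vertices as stars.

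Two voters realise such a class \citep[cf.][]{erdos}. Both rank the stars one after the other, and within a star they put tails above heads. They use opposite orders of the stars, and opposite orders of the leaves within each star. This gives margin $2$ to the edges of the class and margin $0$ to all other pairs. Four voters therefore realise our graph, and the construction needs only logarithmic space.

\emph{Timing.} A random order is generated by independent uniform arrival times in $[0,1]$. In one model each edge has its own time. In the other, each candidate has a time, and an edge arrives with its tail. In both, the edges that leave non-junctions have independent times. Put $t_i=\varphi^{1/(a_i+\Lambda)}$, so that $t_0<\dots<t_M$. We claim that the following hold together with probability at least $0.96$:
\begin{itemize}[leftmargin=*]
\item all leading edges arrive by time $t_0$;
\item for each $i$, the edges that have arrived connect the terminals of $\calN_i$ at time $t_i$, but not at time $t_{i-1}$;
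\item no late path has arrived completely by time $t_M$.
\end{itemize}
The first condition fails with probability at most $M4^D(1-t_0)\le M4^D/\Lambda=0.01$. The non-leading edges of a wire of $\calN_i$ have all arrived by time $t$ with probability $t^{a_i}$. Since $a_{i-1}+\Lambda=a_i-\Lambda$ and $a_i+\Lambda\le6M\Lambda$, we have $t_{i-1}^{a_i}\le\varphi^{1+1/(6M)}$ and $t_i^{a_i}\ge\varphi^{1-1/(6M)}$. By \eqref{eq:amplify}, the second condition adds at most $0.02$ to the failure probability. The third adds at most $Zt_M^{a'}=Z\varphi^{10Z}\le0.01$.

\emph{Simulation.} Assume the three conditions. Until time $t_M$, every cycle of arrived edges is composed of terminal-to-terminal paths through networks. So all leading edges are locked, and no edge of $\calN_i$ is rejected before the arrival that first connects its terminals. That arrival is locked if and only if the head of $e_i$ does not reach its tail through the earlier networks. If it is rejected, then $\calN_i$ never obtains a locked path between its terminals. By induction, $\calN_i$ obtains such a path exactly if $e_i$ is accepted.

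Suppose that $e_M$ is accepted. Then $c$ never reaches $u$ by locked edges. As no late path ends inside $\calN_M$, all edges of $\calN_M$ are locked. Every member of $A'$ thus has a locked incoming edge, and the winner is not in $A'$.

Suppose that $e_M$ is rejected. An edge of a late path could close a cycle only together with a locked path from $u$ to $c$ in $\calN_M$, and there is none. So all late paths are locked. Together with the leading edges, they let $c$ reach every vertex outside $A'$, and the winner is in $A'$. This is the required reduction from the complement of EMAS. \done

\section{Computation of a Maximal Acyclic Set}
\label{sect:algorithm}

We now prove Theorem~\ref{thm:graph}. Let $N=|V|$. The algorithm enlarges an acyclic set $S$, starting from $S_0$. A vertex $v\notin S$ is \emph{open} if $S\cup\{v\}$ is acyclic. A vertex that ceases to be open never becomes open again, and we are done when none is left. The \emph{residual graph} $\calG_S$ on the open vertices has an edge $(u,v)$ whenever $\calG$ has a path from $u$ to $v$ with at least one edge and all inner vertices in $S$. It has no loops and can be computed in $\nc$. For a set $X$ of open vertices, $S\cup X$ is acyclic in $\calG$ if and only if $X$ is acyclic in $\calG_S$.

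A natural approach is to add a sparse sample of the open vertices to $S$. However, the safe sampling rate differs from vertex to vertex, and it can drop sharply as $\calG_S$ gains edges. We therefore give each vertex a \emph{level} that determines its rate, as in the independent set algorithm of \citet{ghaffari}. A set of vertices moves up, to half its rate, only with a certificate that a sample of it would contain many cycles. A vertex moves down after it has been offered for sampling many times. The certificate implies that a noticeable share of the vertices that move up never come back down, and this bounds the total movement. Our certificates are polynomials whose expectations can be computed exactly, which lets us choose all samples deterministically.

Let $\lambda$ be the least power of two with $\lambda\ge\max(2,\log_2N)$. We use the parameters
\begin{gather*}
\ell=128\lambda^3,\qquad s=2\lambda,\qquad \zeta=\frac1{4s},\qquad
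\delta=\frac{\zeta^2}{2^{13}\lambda\ell},\qquad t^*=\frac{2\lambda}{\delta^2},\\
k=st^*,\qquad \eta=\frac1{2^{13}k^2\ell},\qquad K=\frac{4k}{\eta}.
\end{gather*}
All of them are powers of two, and they and their inverses are at most $\lambda^{O(1)}$. The levels are $0,\dots,L$ with $L=\lambda+1$. Level $i$ has the degree threshold $d_i=2^{i+3}k$ and the rate $q_i=\eta/d_i$. We write $[k]=\{1,\dots,k\}$.

\begin{lemma}
\label{lem:test}
Let $\calH$ be a loopless digraph on a set $U$ with $1\le|U|\le N$. Let $d\in\{d_0,\dots,d_L\}$ and $p=2k/d$. In time $\lambda^{O(1)}$ and with work $N^{O(1)}$, one can deterministically find one of the following.

\smallskip\noindent
\emph{Sparse outcome:} a set $W\subseteq U$ with $|W|\ge|U|/2$, and a set $\Gamma$ of at most $d|W|$ edges whose removal makes $\calH[W]$ acyclic.

\smallskip\noindent
\emph{Dense outcome} (only if $d<d_L$): a description of a polynomial $Q$ in variables $z_{v,j}$, for $v\in U$ and $j\in[k]$, with these properties.
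\begin{enumerate}[label=(\alph*)]
\item For each $j$, the total degree of $Q$ in $(z_{v,j})_{v\in U}$ is at most two. If the variables are independent, then $\Ex Q$ can be computed in $\nc$ from their first two moments, given as rational numbers.
\item If $z\ge0$ and $I$ is acyclic in $\calH$, then $Q(z)\le|\{(v,j): z_{v,j}>0,\ v\notin I\}|$.
\item If the variables are independent, with mean $1$ and second moment at most $2/p$, then $\Ex Q\ge4\eta kp|U|$.
\end{enumerate}
\end{lemma}

We first derive the theorem from this lemma, and then prove the lemma.

\subsection{The Overall Algorithm}

Algorithm~\ref{alg:phase} shows one \emph{phase}. We will see that a phase at least halves the number of open vertices, so that $\lambda+1$ phases suffice.

\begin{algorithm}
\caption{One phase}
\label{alg:phase}
\begin{algorithmic}
\small
\State put all open vertices on level $0$ and discard all blocks;
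\For{$R=10L/\eta+4/q_0$ rounds}
  \State for each $i$, let $U_i$ be the set of open vertices now on level $i$;
  \For{$i=0,\dots,L$ and each slot $(j,\kappa)\in[k]\times[K]$, one after the other}
    \State $U\gets$ the open vertices of $U_i$ not yet promoted in this round;
    \While{$U\ne\emptyset$}
      \State apply Lemma~\ref{lem:test} to $\calG_S[U]$ with $d=d_i$;
      \If{the outcome is dense}
        \State Promote $U$ to level $i+1$; \ $U\gets\emptyset$;
      \Else
        \State Offer $W$; \ $U\gets$ the vertices of $U\setminus W$ that are still open;
      \EndIf
    \EndWhile
  \EndFor
  \State move the open, unpromoted vertices of each $U_i$ to level $\max(i-1,0)$;
\EndFor
\end{algorithmic}
\end{algorithm}

In {\bf Promote}, the set $U$ is recorded as a \emph{block} $B$ of level $i+1$, together with its polynomial $Q_B$. The block has a $0/1$-valued \emph{coin} $\xi_{v,j,\kappa}$ for each $v\in B$ and each slot $(j,\kappa)$. Initially all its coins are \emph{unset}. With $p=2k/d_i=Kq_{i+1}$, we substitute
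\[
z_{v,j}=\frac1p\sum_{\kappa\in[K]}\xi_{v,j,\kappa}.
\]
The \emph{value} $\overline Q_B$ of the block is the expectation of $Q_B$ when the unset coins equal $1$ independently with probability $q_{i+1}$. It can be computed in $\nc$ by (a). At first, each $z_{v,j}$ has mean $1$ and second moment at most $1+1/p\le2/p$. So by (c), a new block of level $i$ satisfies
\begin{equation}
\label{eq:initial}
\overline Q_B\ \ge\ 4\eta\, q_i\,kK\,|B| .
\end{equation}
The record of a block is kept until the end of the phase, wherever its vertices move.

A vertex has unset coins in at most one block of each level $i$. Indeed, before it can be promoted to level $i$ again, it has to move down from level $i$. This happens only after it has been offered on level $i$ in every slot, and these offers set its coins, as we describe next.

\medskip
In {\bf Offer}, on level $i$ and in slot $(j,\kappa)$, we choose a member $X$ of a $q_i$-sampler for $W$. The tails of the edges of $\Gamma$ with both ends in $X$ are called \emph{errors}. The other vertices of $X$ form an acyclic set of $\calG_S$, and we add them to $S$. For each $v\in W$, if a block of level $i$ has an unset coin $\xi_{v,j,\kappa}$, we set it to $1$ if $v\in X$ and to $0$ otherwise.

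It remains to choose $X$. Averaged over the sampler, the number of errors is at most $q_i^2|\Gamma|\le\eta q_i|W|$. On level $0$ we take the $X$ that adds the most vertices to $S$, which is at least $q_0|W|/2$. On level $i\ge1$ we take the $X$ that maximises the resulting value of
\[
\Phi_i=\sum_{B\text{ of level }i}\overline Q_B\ -\ \big(\text{number of errors on level $i$ so far in this phase}\big).
\]
All coins set in one offer have the same index $j$. By (a), the new value of each block is a polynomial of degree at most two in these coins. Its average over the sampler therefore equals its average over fully independent coins, which is the old value. Hence
\begin{equation}
\label{eq:offer}
\text{an offer on level $i\ge1$ decreases $\Phi_i$ by at most }\eta q_i|W|.
\end{equation}

\medskip
For the {\bf running time}, let $N'$ be the number of open vertices at the start of the phase. Let $u_i$ be the total size of the blocks of level $i$ at the end of the phase, and let $u=\sum_iu_i$. Let $r_i$ be the sum of $|U_i|$ over all rounds. A vertex is offered at most $kK$ times per round. So \eqref{eq:initial} and \eqref{eq:offer} give, for $i\ge1$,
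\[
\Phi_i\ \ge\ \eta\,q_i\,kK\,(4u_i-r_i).
\]

For an upper bound, consider a block $B$ of level $i$. The set $S\cap B$ is acyclic in the residual graph from which $B$ was formed. By (b), however the unset coins are completed, $Q_B$ is at most the number of coins that equal $1$ and belong to vertices outside $S$. A set coin of this kind stems from an error, and each error accounts for at most one coin. The blocks of level $i$ have at most $kKN'$ unset coins in total. Taking expectations, we get $\Phi_i\le q_ikKN'$. Therefore
\begin{equation}
\label{eq:ups}
4u_i\ \le\ r_i+N'/\eta\qquad(1\le i\le L).
\end{equation}

In each round, a vertex on a level $i\ge1$ is promoted, moves down, or ceases to be open. As all vertices start on level $0$, there are at most $u$ downward moves. Thus $\sum_{i\ge1}r_i\le2u+N'$. Summing \eqref{eq:ups} gives $4u\le2u+N'+LN'/\eta$, and so $u\le LN'/\eta$. A vertex on level $0$ is promoted, is offered, or ceases to be open in each round. The offers on level $0$ have total size at most $2N'/q_0$, since each adds at least $q_0|W|/2$ vertices to $S$. So $r_0\le u+2N'/q_0+N'$, and
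\[
\sum_{i=0}^Lr_i\ \le\ 3u+2N'+\frac{2N'}{q_0}\ \le\ \frac{RN'}2 .
\]
Hence at most $N'/2$ vertices are open after $R$ rounds.

Each iteration of the while-loop at least halves $U$. The whole algorithm thus consists of $\lambda^{O(1)}$ steps, each of which is in $\nc$. This proves Theorem~\ref{thm:graph}, given Lemma~\ref{lem:test}. \done

\subsection{Sparse or Dense}

The proof of Lemma~\ref{lem:test} uses four procedures, arranged as in Algorithm~\ref{alg:test}.

\begin{algorithm}
\caption{Sparse or dense}
\label{alg:test}
\begin{algorithmic}
\small
\State Packing: assign weights to the short closed walks of $\calH$, with total weight $F$;
\If{$F<|U|/(8\ell)$}
  \State Cutting: return $W$ and $\Gamma$;
\Else
  \State Clustering: find disjoint sets on which the packing mixes quickly;
  \State Certificate: return $Q$;
\EndIf
\end{algorithmic}
\end{algorithm}

In {\bf Packing}, we weight the closed walks of length at most $\ell$ by repeated doubling, in the style of parallel algorithms for packing programs \citep{lubynisan}. The \emph{load} of a vertex or edge is the total weight of the walks that use it, counted with multiplicity. We keep vertex loads at most $1$ and edge loads at most $1/d$. A vertex or edge is \emph{tight} if its load exceeds half of this bound.

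All walks start with weight $w_0=1/(d\ell^2N^\ell)$, which respects the bounds. In each stage, we double the weight of every walk without a tight vertex or edge. This preserves the bounds. After $\lceil\log_2(1/w_0)\rceil=\lambda^{O(1)}$ stages, every closed walk of length at most $\ell$ contains a tight vertex or edge, since otherwise its own weight would be at least $1$.

The walks need not be listed. Those doubled in a stage all have the same weight, and they are the short closed walks of a known subgraph. If this subgraph has adjacency matrix $\mathbf A$, then its closed walks of length $a$ use the edge $(u,v)$ exactly $a\,\mathbf A(u,v)\,\mathbf A^{a-1}(v,u)$ times in total. So the loads and the total weight $F$ can be computed in $\nc$. The same holds for the loads caused by the walks that lie inside a given set $C\subseteq U$.

Since $F\le|U|^2/d$ and $d_L>8\ell N$, the case $F\ge|U|/(8\ell)$ does not occur for $d=d_L$.

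\medskip
In {\bf Cutting}, we have $F<|U|/(8\ell)$. The vertex loads then sum to less than $|U|/8$, and so do the edge loads. Hence at most $|U|/4$ vertices are tight, and the set $\Gamma$ of tight edges has size at most $d|U|/4$. Deleting the tight vertices and edges leaves a graph $\calH'$ without closed walks of length at most $\ell$. We find an acyclic set $W$ of $\calH'$ with at least two thirds of its vertices. Then $|W|\ge|U|/2$ and $|\Gamma|\le d|W|$, which is the sparse outcome. The method is region growing \citep[cf.][]{seymour}, made parallel by repeatedly halving the set of centres \citep[cf.][]{rozhon}.

Put $\Delta=18\lambda^2$ and $\rho=(\lambda+1)\Delta$, so that $2\rho\le\ell$. Let $C$ be a set of at least two vertices of $\calH'$, and measure distances in $\calH'[C]$. We show how to delete at most $(\lambda+1)|C|/\Delta$ vertices of $C$ and divide the others into parts of size at most $3|C|/4$, such that each remaining cycle lies within one part.

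For $v\in C$, the out-ball and the in-ball of radius $\rho$ around $v$ have only $v$ in common. So one of them has at most $(|C|+1)/2\le3|C|/4$ vertices. After reversing all edges if necessary, the set $C_1$ of vertices whose out-ball has at most $3|C|/4$ vertices satisfies $|C_1|\ge|C|/2$.

To \emph{cut} a part around a set $C'$ in window $a$, choose an integer $r\in((a-1)\Delta,a\Delta]$ such that at most $|C|/\Delta$ vertices of the part have distance exactly $r$ from $C'$. Delete these vertices. Split the others into a near part, at distance less than $r$, and a far part. No edge leads from the near part to the far part.

First cut $C$ around $C_1$ in window $1$. The far part avoids $C_1$ and so has at most $|C|/2$ vertices. We maintain the following invariant. If after $a$ cuts there is a part with more than $3|C|/4$ vertices, then it lies within distance $a\Delta$ from a set $C_a\subseteq C_1$ with $|C_a|\le2^{\lambda+1-a}$. To continue, divide $C_a$ evenly into $C'$ and $C''$, and cut the large part around $C'$ in window $a+1$. The near part is within distance $(a+1)\Delta$ from $C'$. The far part is not within distance $a\Delta$ from $C'$, so it is within this distance from $C''$. The invariant is thus preserved. After $\lambda+1$ cuts, a large part would lie in the out-ball of one vertex of $C_1$, which is impossible.

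We start with all vertices of $\calH'$ and recurse on all parts in parallel. After $3\lambda$ generations only single vertices remain, so their union $W$ is acyclic. The deleted fraction is at most $3\lambda(\lambda+1)/\Delta\le1/3$.

\medskip
In {\bf Clustering}, we have $F\ge|U|/(8\ell)$. A sparse sample need not contain any of the packed walks, so we have to recombine their edges into many more closed walks. We prepare this by splitting $U$ along sparse cuts, as in \citet{kannan}.

For $C\subseteq U$ with $\nu=|C|$, let $f_C(u,v)$ be the load on $(u,v)$ from the walks that lie inside $C$. Define a Markov chain on $C$ by $P(u,v)=f_C(u,v)/2$ for $u\ne v$, and put the remaining probability on $P(u,u)$. Closed walks enter and leave each vertex equally often. Therefore $P$ is doubly stochastic, and
\begin{equation}
\label{eq:chain}
P(u,u)\ge\frac12,\qquad P(u,v)\le\frac1{2d}\quad(u\ne v).
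\end{equation}
Write $P^t_u$ for row $u$ of $P^t$, and $\pi$ for the uniform distribution on $C$. We call $C$ \emph{mixing} if $\nu\ge2$ and some $t\in[t^*]$ satisfies
\begin{equation}
\label{eq:mixing}
\frac1\nu\sum_{u\in C}\|P_u^t-\pi\|_1\ \le\ 2\zeta .
\end{equation}

\begin{lemma}
\label{lem:split}
If $\nu\ge2$ and $C$ is not mixing, then $C$ can be split in $\nc$ into two parts, each of size at most $(1-\zeta/32)\nu$, such that the walks inside $C$ that meet both parts have total weight at most $16\delta\nu/\zeta$.
\end{lemma}

\noindent
We use the entropy method for random walks \citep[see][]{benjamini}. Let $(u,v)$ be one step of the chain from a uniform vertex $u$. Then $v$ is uniform as well. Let $h_t$ be the average entropy of the rows of $P^t$, so that $0\le h_t\le\ln\nu\le\lambda$. Since $P^{t+1}_u=\sum_vP(u,v)P^t_v$, the relative entropy satisfies
\[
\Ex\,\mathrm{KL}\big(P^t_v\,\|\,P_u^{t+1}\big)=h_{t+1}-h_t .
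\]
For some $t\in[t^*]$ this is at most $\lambda/t^*$. By the inequalities of Pinsker and Jensen, $\Ex\|P_v^t-P_u^{t+1}\|_1\le\sqrt{2\lambda/t^*}=\delta$. Given $u$, we have $v=u$ with probability at least $1/2$, so also $\Ex\|P_u^t-P_u^{t+1}\|_1\le2\delta$. Hence $\Ex\|P^t_u-P^t_v\|_1\le3\delta$. On the other hand, the rows of $P^t$ average to $\pi$ and \eqref{eq:mixing} fails. By convexity, two independent uniform vertices $u,u'$ satisfy $\Ex\|P^t_u-P^t_{u'}\|_1>2\zeta$.

We turn these distances into a cut. Let $b$ be the least power of two with $b\ge\nu/\delta$, and let
\[
Z_u=\{(x,a)\in C\times[b]\ :\ a\le b\,P^t(u,x)\}.
\]
Then $|Z_u|\le b$, and $|Z_u\triangle Z_v|/b$ differs from $\|P^t_u-P^t_v\|_1$ by at most $\delta$. Draw a set from a $\frac1{4b}$-sampler for $C\times[b]$, and let $X$ consist of the vertices $u$ for which it meets $Z_u$. Then
\[
\frac{|Z_u\triangle Z_v|}{8b}\ \le\ \Pr[X\text{ separates $u$ and $v$}]\ \le\ \frac{|Z_u\triangle Z_v|}{4b}.
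\]
For the lower bound, note that each element of $Z_u\triangle Z_v$ is the only drawn element of $Z_u\cup Z_v$ with probability at least $\frac1{4b}(1-\frac{2b}{4b})$.

Let $\beta(X)=2|X|\,|C\setminus X|/\nu^2$, and let $\chi(X)$ be the probability that a step $(u,v)$ as above has exactly one end in $X$. The preceding bounds give $\Ex\beta\ge(2\zeta-\delta)/8\ge\zeta/8$ and $\Ex\chi\le(3\delta+\delta)/4=\delta$. By trying all $t$ and all members of the sampler, we thus find an $X$ with
\[
\beta(X)-\frac{\zeta}{16\delta}\,\chi(X)\ \ge\ \frac\zeta{16}.
\]
As $\beta(X)\ge\zeta/16$, both sides have at least $\zeta\nu/32$ vertices. As $\beta(X)\le1/2$, we have $\chi(X)\le8\delta/\zeta$. Every walk that meets both sides uses a crossing edge, and the values $f_C$ of the crossing edges sum to $2\nu\chi(X)\le16\delta\nu/\zeta$. \done

\smallskip
Starting from $U$, we apply Lemma~\ref{lem:split} to all parts in parallel until each part is mixing or a single vertex. This takes at most $32\lambda/\zeta$ generations. The walks that do not lie inside a final part have total weight at most
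\[
\frac{32\lambda}{\zeta}\cdot\frac{16\delta|U|}{\zeta}=\frac{|U|}{16\ell}.
\]
The other walks thus have weight at least $|U|/(16\ell)$. They lie in mixing parts, because $\calH$ has no loops. As vertex loads are at most $1$, we conclude that
\begin{equation}
\label{eq:mass}
\text{the mixing parts contain at least $|U|/(16\ell)$ vertices in total.}
\end{equation}

\medskip
In {\bf Certificate}, we construct a polynomial $Q_C$ for each mixing part $C$ and return $Q=\sum_CQ_C$. We first define weights on closed walks that are \emph{spread} in the sense used for thresholds of random sets \citep[see][]{frankston}, and then apply the second moment method.

Fix $C$ and a $t$ that satisfies \eqref{eq:mixing}. Put
\[
\widetilde P(u,v)=\min\{P^t(u,v),1/\nu\}\quad(u\ne v),\qquad \widetilde P(u,u)=0 .
\]
By \eqref{eq:mixing}, the average row sum of $\widetilde P$ is at least $1-\zeta-1/\nu\ge1/4$. By \eqref{eq:chain}, $P^t(u,v)\le t^*/(2d)$ for $u\ne v$, because some step has to move into $v$. These two facts give $\nu\ge d/(2t^*)\ge4s=1/\zeta$. So the numbers $\nu\widetilde P(u,v)\in[0,1]$ have average at least $1-2\zeta$.

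A \emph{tour} is a sequence $x=(x_0,\dots,x_{st})$ in $C$ with $x_{st}=x_0$. We view its steps as $s$ segments of $t$ steps each. Its weight is
\[
w(x)=\prod_{j=1}^{st}P(x_{j-1},x_j)\cdot\prod_{h=1}^s\frac{\widetilde P(x_{(h-1)t},x_{ht})}{P^t(x_{(h-1)t},x_{ht})},
\]
where $0/0=0$. The quotients, which we call \emph{corrections}, lie in $[0,1]$. The total weight of all tours is the trace of $\widetilde P^s$. This equals $\Ex\prod_{h=1}^s\nu\widetilde P(y_{h-1},y_h)$ for independent uniform $y_1,\dots,y_s$ and $y_0=y_s$. Hence
\begin{equation}
\label{eq:total}
\frac12=1-2s\zeta\ \le\ \sum_xw(x)\ \le\ 1 .
\end{equation}

The \emph{moves} of a tour form the set $J(x)=\{(x_j,j):x_j\ne x_{j-1}\}\subseteq C\times[k]$. If $w(x)>0$, then $x_0\ne x_t$. So $J(x)$ is nonempty, and its vertices form a closed walk in $\calH$. We claim that every set $J\subseteq C\times[k]$ of size $a\ge1$ satisfies
\begin{equation}
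\label{eq:spread}
\sum_{x\,:\,J(x)\supseteq J}w(x)\ \le\ \frac1{\nu\,d^{\,a-1}} .
\end{equation}
We may assume that $J$ prescribes moves at $a$ different steps in $[st]$. The chain $P$, started uniformly, makes $a$ prescribed moves with probability at most $\nu^{-1}(2d)^{1-a}$. Indeed, it is at the first prescribed vertex at the required time with probability $1/\nu$, and \eqref{eq:chain} applies to each later move.

If $a<s$, some segment contains no step prescribed by $J$. Summing over its inner vertices and including its correction gives an entry of $\widetilde P$, which is at most $1/\nu$. Bound the other corrections by $1$. What remains is the probability that the chain, started uniformly at the end of this segment and run cyclically through the other $s-1$ segments, makes the prescribed moves. This proves \eqref{eq:spread} for $a<s$. If $a\ge s$, drop all corrections and the condition $x_{st}=x_0$. The sum is then at most $\nu\cdot\nu^{-1}(2d)^{1-a}$, and \eqref{eq:spread} follows from $2^{a-1}\ge2^\lambda\ge\nu$.

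Now put $\theta=p\nu/(24k)$ and define
\[
Y=\theta\sum_xw(x)\prod_{e\in J(x)}z_e,\qquad
Q_C=Y-\sum_{e\in C\times[k]}Y_e^2,
\]
where $Y_e$ is the part of $Y$ that comes from the tours with $e\in J(x)$. We verify the three properties.

\smallskip
\emph{Property (a).} A tour has at most one move with a given index $j$. So $Y$ and all $Y_e$ have degree at most one in $(z_{v,j})_v$, and $Q_C$ has degree at most two. The weight of a tour is a product of one factor per step, provided that we remember $x_0$, the first vertex of the current segment, and the current vertex. Hence $\Ex Y$ is obtained from a product of $st$ matrices of order $\nu^3$, in which each move contributes the mean of its variable. For $\Ex Y_e^2$ we follow two tours at once, with matrices of order $\nu^6$, and require both to make the move $e$. A move made by both tours contributes the second moment of its variable, and any other move contributes the mean. All numbers have polynomially many bits, so the computation is in $\nc$.

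\smallskip
\emph{Property (b).} Call $e=(v,j)\in C\times[k]$ \emph{bad} if $z_e>0$ and $v\notin I$. As $I$ is acyclic, every tour with a positive term in $Y$ has a bad move. Thus
\[
Y\ \le\ \sum_{e\text{ bad}}Y_e\ \le\ \sum_{e\text{ bad}}\big(1+Y_e^2\big),
\]
and $Q_C$ is at most the number of bad pairs. The parts $C$ are disjoint, so summing over them gives (b).

\smallskip
\emph{Property (c).} By \eqref{eq:total}, $\Ex Y\ge\theta/2$. Two tours $x,x'$ with exactly $a$ common moves contribute at most $\theta^2w(x)w(x')\,a\,(2/p)^a$ to $\Ex\sum_eY_e^2$. For fixed $x$ there are at most $\binom ka$ choices of the common moves. Using \eqref{eq:total}, \eqref{eq:spread} and $pd=2k$, we obtain
\[
\Ex\sum_eY_e^2\ \le\ \frac{\theta^2}\nu\sum_{a=1}^k\binom ka a\Big(\frac2p\Big)^ad^{\,1-a}
=\frac{2k\theta^2}{p\nu}\Big(1+\frac1k\Big)^{k-1}
\le\ \frac{6k\theta^2}{p\nu}=\frac\theta4 .
\]
So $\Ex Q_C\ge\theta/4=p\nu/(96k)$. With \eqref{eq:mass}, this gives
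\[
\Ex Q\ \ge\ \frac{p|U|}{1536\,k\ell}\ \ge\ 4\eta kp|U| .
\]
This completes the proof of Lemma~\ref{lem:test}, and with it the proofs of Theorems~\ref{thm:exact}, \ref{thm:approx} and~\ref{thm:graph}. \done

\section{Conclusion and Directions for Future Work}
\label{sect:conclusion}

If the tie-breaking order may be chosen, then the only obstacle to computing ranked pairs in $\nc$ is a large number of distinct margins, and an arbitrarily small constant relative rounding removes it. Random tie-breaking, by contrast, is $\ptime$-hard even for a single margin.

Two limitations suggest further work. First, we have not optimised the parameters: the exponent of the logarithm in our time bound exceeds $100$, and the work is a polynomial of high degree. An algorithm for large data sets would need work close to that of transitive closure. Second, our ranking has every property that is shared by all ranked pairs outcomes of an election, such as placing a Condorcet winner first. But the tie-breaking order depends on the input, so we do not obtain properties that compare different elections, such as independence of clones. It would be interesting to know whether, for a bounded number of voters, some clone-independent way of selecting a stack can be computed in $\nc$.

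\end{document}
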